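# Second-Order Asymptotics of Traveling Tournaments in the Plane

Claude

*Autonomous unpublished manuscript*

## Abstract

In the Traveling Tournament Problem (TTP) and its bipartite variant (BTTP), each team faces a vehicle routing problem, and all the routes must fit into one timetable. The *independent lower bound* ignores the timetable. We show that for teams in a unit square, with the usual limit of three consecutive home or away games, this bound is within $O(n^{4/3}\log n)$ of the optimum for the $2n$-team BTTP, and within $O(n^{7/5})$ for the $n$-team TTP. On random instances the bound consists of a trivial term of order $n^2$ and a routing term of order $n^{3/2}$, so the timetable affects neither term.

For teams drawn independently from bounded densities on the square, we deduce a central limit theorem for the optimal distance in both problems. In the same model we give asymptotic answers to two questions of Hoshino and Kawarabayashi on BTTP. With probability tending to one, the best uniform schedule is longer than the optimum by $\Theta(n^{3/2})$, and every optimal schedule has between $\frac83n^2+\Omega(n)$ and $\frac83n^2+O(n^{14/9}\log n)$ trips.

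## 1. Introduction

Consider two leagues of $n$ teams, where each team must visit every team of the other league, on road trips of at most three games. A team planning alone would group its opponents in the cheapest way, and the best grouping depends on the direction from which it approaches them. But a road trip can be played only if its hosts are at home, and free, on consecutive days, and the hosts have plans of their own. How much travel is lost in reconciling all these plans?

The Traveling Tournament Problem (Easton, Nemhauser, & Trick, 2001) raises this question for a single league. The inter-league version, BTTP, was introduced by Hoshino and Kawarabayashi (2011). For the NBA they found a schedule within 3.8% of the sum of the teams' individual optima, and asked how much closer one can get. Their schedule is *uniform*, meaning that the teams of each league are always at home together. They also asked how likely a random planar instance is to have a uniform optimal schedule, and how many trips its optimal schedule has (their Problem 4). In their simulation for $n=3$, the optimum was uniform, with the fewest possible trips, 55.8% of the time.

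Later theory has concentrated on approximation ratios in general metrics; see the survey of Van Bulck, Yang, Goossens, and Trick (2026). For BTTP, the ratio $2+\varepsilon$ for $3\mid n$ (Hoshino & Kawarabayashi, 2013) was improved to $\frac32+\varepsilon$ for all $n$ (Zhao & Xiao, 2025). The TTP has a $(1.598+\varepsilon)$-approximation (Zhao, Xiao, & Xu, 2024) and is APX-hard (Zhao & Xiao, 2023). Ratios tending to one are known when road trips have at most two games (Thielen & Westphal, 2012), and when the teams are collinear (see Zhao & Xiao, 2025).

The problem of a *single* team in the plane is much better understood. Its optimum is a radial term, two thirds of the sum of its distances to its opponents, plus $O(\sqrt n)$ (Haimovich & Rinnooy Kan, 1985). For a depot at the centre of a disc of uniformly random customers, the second term is asymptotic to a constant times $\sqrt n$ (Rhee, 1994). All the difficulty of the routing problem lies in this second term.

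The purpose of this paper is to prove that one timetable can deliver the second term to the whole league. Earlier BTTP constructions group each league into triples once, and send all visitors along those triples. On random instances, any such common grouping loses $\Omega(n^{3/2})$. We instead regroup the hosts many times during the season, to suit the visitors arriving at that time.

In Section 2, we give our definitions. In Section 3, we bound the gap between the optimum and the independent lower bound, for every placement of the teams in a square. In Section 4, we find the limiting distribution of the optimum for random leagues. In Section 5, we show that what usually happens for $n=3$ has vanishing probability for large $n$: the optimum is not uniform and does not have $\frac83n^2$ trips, although its number of trips is asymptotic to $\frac83n^2$. We conclude in Section 6 with open problems.

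## 2. Definitions

In BTTP there are two leagues $X$ and $Y$ of $n$ teams each, and the set $O_t$ of opponents of team $t$ is the other league. In the TTP there is one league of $n$ teams, with $n$ even, and $O_t$ consists of all other teams. Every team plays in every time slot, subject to three conditions:

(a) *at-most-three*: a maximal run of home games (a home stand) or of away games (a road trip) has length at most three.

(b) *no-repeat*: two teams never meet in consecutive slots.

(c) *each-venue*: every team visits each opponent exactly once.

Teams start and finish at home, and travel directly between consecutive venues. Unless stated otherwise, the venues lie in the unit square, and $|ab|$ is Euclidean distance. Other planar instances can be rescaled.

Let $ILB_t$ be the least distance in which $t$ can visit $O_t$ on road trips of at most three games. The *independent lower bound* is $ILB=\sum_t ILB_t$. Let $TLB\ge ILB$ be the least total distance of a feasible schedule. A BTTP schedule is *uniform* if in each slot one entire league is at home, and $TLB^*$ is the least total distance of such a schedule.

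A *potential* is a function $f:\mathbb R^2\to\mathbb R$ with Lipschitz constant $\mathrm{Lip}(f)\le2$. An ordered triple $\tau=(a,b,c)$ has *length* $\ell(\tau)=|ab|+|bc|$ and *weight*
$$w_f(\tau)=\ell(\tau)+\tfrac13\big(f(a)-2f(b)+f(c)\big).$$
Both are extended additively to sets of triples. Clearly
$$|w_f(\tau)-w_{f'}(\tau)|\le\tfrac13\mathrm{Lip}(f-f')\,\ell(\tau),\qquad \tfrac13\ell(\tau)\le w_f(\tau)\le\tfrac53\ell(\tau).\tag{1}$$

**Definition 1.** *A packing of a finite set $Z$ is a set of disjoint triples covering all but at most two of its points. The least weight of a packing is $F(Z,f)$, and a packing of this weight is optimal for $f$.*

Team $t$ has the potential $f_t(z)=|tz|$, and we write $w_t$ for $w_{f_t}$. Since $\mathrm{Lip}(f_t)=1$, we have $w_t\ge\frac23\ell$. The road trip $t$-$a$-$b$-$c$-$t$ has total distance exactly
$$w_t(a,b,c)+\tfrac23(|ta|+|tb|+|tc|).$$

Given the road trips of $t$, define its *excess* $e_t$ to be its travel distance minus $\frac23\sum_{z\in O_t}|tz|$. Let $P_t$ be its set of three-game road trips, let $S_t$ be the set of opponents it visits on shorter road trips, and let $\Delta_t=\sum_{z\in S_t}|tz|$. A road trip to $a$ alone contributes $\frac43|ta|$ to the excess. A road trip to $a$ and $b$ contributes $|ab|+\frac13(|ta|+|tb|)$. Hence
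$$e_t\ge w_t(P_t)+\tfrac13\Delta_t,\quad\text{with equality if }S_t=\emptyset.\tag{2}$$

**Definition 2.** *A $\kappa$-partition of $Z$ splits it into at most $\kappa^2$ parts, each contained in its own closed axis-parallel rectangle in the unit square. No rectangle may meet the interior of another, and the total perimeter must be at most $4\kappa$.*

Every set has a $\kappa$-partition into $\kappa^2$ parts whose sizes differ by at most one. As in Karp (1977), we cut according to the number of points: first into $\kappa$ vertical slabs, and then each slab into $\kappa$ rectangles.

## 3. Theoretical Results

We need four geometric lemmas, whose proofs appear in Appendix A. The first collects standard estimates.

**Lemma 1.** *Let $f$ and $f'$ be potentials.*

(i) *Any $m$ points in a rectangle with sides $A$ and $A'$ have a packing of length $O(\sqrt{AA'm}+A+A')$.*

(ii) *The same bound holds for the total length of any $m$ triples of an optimal packing that lie in such a rectangle.*

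(iii) *Suppose all points lie in a square of side $L$. Adding or deleting $m$ points changes $F(Z,f)$ by $O(L\sqrt m)$. If $Z$ is split into $m$ parts $Z_i$, then $F(Z,f)\le\sum F(Z_i,f)+O(L\sqrt m)$. Finally, $|F(Z,f)-F(Z,f')|=O(\eta L\sqrt{|Z|})$, where $\eta$ is the Lipschitz constant of $f-f'$ on the square.*

The second shows that short road trips are of little use in the plane.

**Lemma 2.** *For any choice of road trips for team $t$, and any potential $f$,*
$$F(O_t,f)\le w_f(P_t)+\tfrac16\Delta_t+O(1).$$
*Consequently $e_t\ge F(O_t,f_t)+\frac16\Delta_t-O(1)$, and*
$$ILB_t=\tfrac23\sum_{z\in O_t}|tz|+F(O_t,f_t)+O(1).$$

The last two show that an optimal packing can be made to respect a partition, and can be shared by nearby visitors. In both, $|Z|\le n$ and $n\ge2$.

**Lemma 3.** *Let $P$ be a packing of $Z$ that is optimal for $f$, and let $\{Z_i\}$ be a $\kappa$-partition. The parts $Z_i$ have packings in which the triples not belonging to $P$ have total length $O(\kappa\log(2+n/\kappa^2))$. Moreover,*
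$$F(Z,f)=\sum_i F(Z_i,f)+O\big(\kappa\log(2+n/\kappa^2)\big).$$

**Lemma 4.** *Let $P$ be a packing of $Z$ that is optimal for $f_y$. If $|yy'|\le d$, where $1/n\le d\le2$, then $w_{y'}(P)\le F(Z,f_{y'})+O(d\sqrt n\log n)$.*

We now build the timetable. Its basic block is the staggered "super-game" of Hoshino and Kawarabayashi (2013) and Zhao and Xiao (2025). Like the latter, we accommodate leftover teams by postponing some matchings to the end of the season. We need two further properties. Consecutive blocks must be free to use unrelated packings, and each leftover team must spoil at most one road trip of any other team.

**Lemma 5.** *Let $n=3qK+\rho$ with $K$ odd, and divide each league into $K$ groups of $3q$ teams and $\rho$ spare teams. For BTTP, assume that $q$ is odd and $3\le\rho\le q$. For the TTP, assume that $q$ and $\rho$ are even and $4\le\rho\le q$.*

*For each ordered pair $(I,J)$ of distinct groups that must play each other, let $P(I,J)$ be any packing of $J$. Then there is a feasible schedule in which every team of every group $I$ plays all but at most $3K+\rho$ of the triples in $\bigcup_JP(I,J)$ as road trips.*

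*Proof.* Call a block of consecutive slots *clean* if it satisfies *at-most-three* and *no-repeat*, and every team has exactly one home game in its first two slots and exactly one in its last two. Clean blocks can be concatenated, provided that no pair of teams meets in two different blocks.

*Super-games.* Fix two groups $I$ and $J$. Write the triples of $P(J,I)$ as $(a_i^0,a_i^1,a_i^2)$ and those of $P(I,J)$ as $(b_j^0,b_j^1,b_j^2)$, where $i,j\in\mathbb Z_q$. Working modulo $6q$, let $a_i^k$ visit $b_j^l$ at time
$$s=6(j-i)+k+l,\tag{3}$$
and let $b_j^l$ visit $a_i^k$ at time $s+9$.

Team $a_i^k$ is then away at the times congruent to $k,k+1,k+2$ modulo 6, and at home at all other times. Team $b_j^l$ is at home at the times congruent to $l,l+1,l+2$, and away at all others. Each team has exactly one game at each time, and its cyclic runs of away games are exactly its prescribed triples.

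Divide the times $0,\dots,6q-1$ into $q$ periods of six. We play them in their natural order, except that the first and last periods use the order $0,3,1,4,2,5$. Table 1 shows the effect.

| Team | Order $0,1,2,3,4,5$ | Order $0,3,1,4,2,5$ |
|---|---|---|
| $a_i^0$ | A A A H H H | A H A H A H |
| $a_i^1$ | H A A A H H | H A A H A H |
| $a_i^2$ | H H A A A H | H A H A A H |
| spare team $x_e^*$ (see below) | A H A H A H | A H H A A H |

Table 1: Home and away games in one period. The other side has the complementary patterns.

A reordered period begins and ends with a run of length one, and keeps its first and last times in place. So no run exceeds three games. The two games of a pair were at least nine slots apart, and each has moved by at most two slots. Thus the block is clean. Each team loses at most three prescribed triples, namely those meeting the two reordered periods.

*The bipartite case.* Index the groups as $I_i\subseteq X$ and $J_i\subseteq Y$ for $i\in\mathbb Z_K$, and the spare teams as $x^*_e$ and $y^*_e$ for $0\le e<\rho$. In round $r\in\mathbb Z_K$, each $I_i$ plays a super-game against $J_{i+r}$. We insert all the spare teams into the super-game between $I_r$ and $J_{2r}$. Since $K$ is odd, each group is involved in exactly one insertion.

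To perform the insertion, pair $a=a_i^k$ with $b=b_{2i+e}^k$, for all $i$ and $k$. Since $q$ is odd and $\rho\le q$, this gives $\rho$ disjoint perfect matchings, one for each $e$. For fixed $e$, the times $s=6(i+e)+2k$ of these pairs cover every even residue once, and the times $s+9$ cover every odd residue once.

We postpone both games between $a$ and $b$. At time $s$, team $a$ visits $y_e^*$ and $x_e^*$ visits $b$. At time $s+9$, these two games are played with the venues reversed. The patterns of $a$ and $b$ are unchanged, and the spare teams have the last pattern of Table 1 or its complement. The block therefore remains clean, and each non-spare team loses at most $\rho$ more triples.

After all $K$ rounds, the postponed pairs with index $e$ form a perfect matching of the non-spare teams. Adding the pairs $x_i^*y_{i+e}^*$, with indices modulo $\rho$, gives a perfect matching $M_e$ of all teams. For $e=0,\dots,\rho-1$ in turn, play $M_e$ at the venues of $Y$, and then $M_{e+2}$ at the venues of $X$. This block is clean because $\rho\ge3$, and it contains exactly the missing games.

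*The single-league case.* Index the groups as $I_i$ for $i\in\mathbb Z_K$. In round $r$, groups $I_{r+i}$ and $I_{r-i}$ play a super-game, for $1\le i\le(K-1)/2$. Any two groups meet exactly once. Meanwhile $I_r$ plays with the spare teams, as follows.

If $v\ge2\rho$ and both numbers are even, the complete graph on $v$ vertices decomposes into perfect matchings so that $\rho-1$ of them restrict to such a decomposition on $\rho$ given vertices (Cruse, 1974; see Mendelsohn & Rosa, 1985). Apply this to $I_r$ and the spare teams, using the same decomposition of the spare teams for every $r$.

The other $3q$ matchings are played in round $r$, two at a time. Two disjoint perfect matchings $M,M'$ form a bipartite graph, so we can choose venues with each team at home in exactly one of them. Let a bar denote reversed venues. In the block $M,M',\overline M,\overline{M'}$, each pattern is HAAH or AHHA, so the block is clean.

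The pairs that remain after $K$ rounds form $\rho-1$ perfect matchings of the whole league. We play these two at a time in the same way, until three are left. We finish with $M,M',M'',\overline M,\overline{M'},\overline{M''}$, where $M''$ has arbitrary venues. The patterns here are HAHAHA, HAAAHH and their complements, so this block may follow a clean one. □

We can now prove the main theorem.

**Theorem 1.** *For all sufficiently large $n$, and every placement of the teams in the unit square,*
$$TLB\le ILB+O(n^{4/3}\log n)\ \text{ for BTTP},\qquad TLB\le ILB+O(n^{7/5})\ \text{ for the TTP}.$$
*For both problems, a deterministic polynomial-time algorithm finds a schedule of total distance $ILB+O(n^{3/2}\log\log n/\sqrt{\log n})$.*

*Proof.* Let $\kappa$ be an odd integer nearest to $n^{1/6}$ for BTTP, or to $n^{1/5}$ for the TTP, and put $K=\kappa^2$. Let $q$ be the largest integer of the parity required by Lemma 5 for which $\rho=n-3qK\ge4$. Then $\rho<6K+4\le q$ for large $n$.

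Choose the spare teams arbitrarily, and divide the rest of each league into equal groups by a $\kappa$-partition. Let $d_I$ be $1/n$ plus the diameter of the rectangle of group $I$. The perimeter bound gives $\sum_Id_I=O(\kappa)$.

Consider the schedule of Lemma 5, for any packings $P(I,J)$. By the triangle inequality, each away game outside the prescribed road trips costs at most twice the distance from visitor to host. Therefore
$$\sum_te_t\le\sum_{I,J}\sum_{t\in I}w_t(P(I,J))+O(nK)+R.\tag{4}$$
The term $O(nK)$ covers the lost triples and all games of spare teams. For BTTP, $R=0$. For the TTP, the games inside groups contribute
$$R=2(3q)^2\sum_Id_I=O(n^2/\kappa^3).$$

We now choose the packings. Fix a group $I$ and a team $y\in I$. Let $Z$ be the set of non-spare teams of the other league, or of the whole league for the TTP. Take a packing $P$ of $Z$ that is optimal for $f_y$, and let the $P(I,J)$ be the packings given by Lemma 3. For every $t\in I$, Lemmas 3, 4 and 1(iii) give
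$$\sum_Jw_t(P(I,J))\le w_t(P)+O(\kappa\log n)\le F(O_t,f_t)+O\big(d_I\sqrt n\log n+\kappa\log n\big).$$
Here we used that $Z$ and $O_t$ differ in $O(\kappa^2)$ points. We substitute this into (4), and apply Lemma 2 together with $3q\sum_I d_I=O(n/\kappa)$. The result is
$$TLB-ILB=O\big(n\kappa^2+n\kappa\log n+n^{3/2}\kappa^{-1}\log n\big)+R,$$
which gives both bounds.

For the algorithm, let $f_I$ be the average of the potentials $f_t$ over $t\in I$. The sum in (4) equals $3q\sum_{I,J}w_{f_I}(P(I,J))$, so it suffices to nearly minimize each term separately.

Put $\lambda=\lceil\sqrt{3q/\log n}\rceil$. Rescale a square of side $d_J$ containing $J$, and take a $\lambda$-partition of $J$ into parts of $O(\log n)$ points. Find an optimal packing of each part by dynamic programming over subsets, with weights rounded to $O(\log n)$ bits. Then pack the uncovered points by Lemma 1(i). By Lemma 3, the resulting weight is at most $F(J,f_I)+O(d_J\lambda\log\log n)$. The total error in (4) is $O(n\kappa\lambda\log\log n)$, and $\kappa\lambda=O(\sqrt{n/\log n})$. □

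## 4. Random Leagues

In the *random model*, the teams are placed independently in the unit square. For BTTP, the two leagues have fixed bounded densities $p_X$ and $p_Y$, which may have different supports. For the TTP there is a single bounded density $p$. Constants may now depend on the densities, and "with high probability" means with probability tending to one as $n\to\infty$.

The next lemma is a limit theorem in the style of Beardwood, Halton, and Hammersley (1959). Rhee (1994) proved a sharper statement for the distance from the centre of a uniform disc, but we need other potentials in Section 5. The proof appears in Appendix A.

**Lemma 6.** *There is a concave, non-increasing, Lipschitz function $B$ on $[0,2]$ with the following property. Let $Z$ consist of $n$ independent points with a bounded density $p$ on the unit square. Let $f$ be a potential that is continuously differentiable outside a closed null set. Then*
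$$\frac{F(Z,f)}{\sqrt n}\longrightarrow\int B(|\nabla f|)\sqrt p\qquad\text{in }L^1.$$

Define $\beta=B(1)$. This constant is positive, since $F(Z,f)$ is at least a constant times the sum of the nearest-neighbour distances in $Z$, less $O(1)$. The next lemma says that a visitor gains by adapting to its direction of approach. We identify a vector $u$ with the potential $z\mapsto\langle u,z\rangle$.

**Lemma 7.** *We have $B(0)>\beta$. Hence $B(r)\ge\beta+(1-r)(B(0)-\beta)>\beta$ for $0\le r<1$.*

*Proof.* Let $u$ be a uniformly random unit vector. For $\tau=(a,b,c)$, define
$$\gamma(\tau)=\mathbb E_u\big(w_u(a,b,c)-w_u(b,a,c)\big)_+=\mathbb E_u\big(|bc|-|ac|+\langle u,a-b\rangle\big)_+.$$
This function is translation-invariant and homogeneous of degree one. It is positive when $a,b,c$ are not collinear, as we see by taking $u$ near the direction of $a-b$.

Let $Z$ be $n$ uniform points in the square, and let $P$ be optimal for the zero potential. We have $\mathbb E_uw_u(\tau)=\ell(\tau)$. Choosing the better of the two orders in each triple therefore gives
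$$\mathbb E_uF(Z,u)\le F(Z,0)-\sum_{\tau\in P}\gamma(\tau).$$

By Lemma 1 there is a constant $M$ such that, for large $n$, at least $n/6$ triples of $P$ have length at most $M/\sqrt n$. On the other hand, consider all ordered triples of $Z$ with $\ell\le M/\sqrt n$ and $\gamma\le\eta/\sqrt n$. Their expected number is at most $n$ times the volume of
$$\{(a,c)\in\mathbb R^4:\ \ell(a,0,c)\le M,\ \gamma(a,0,c)\le\eta\}.$$
This volume tends to zero with $\eta$, so we may fix $\eta>0$ for which it is at most $1/12$. Then $\mathbb E\sum_{\tau\in P}\gamma(\tau)\ge\eta\sqrt n/12$, and Lemma 6 gives $\beta\le B(0)-\eta/12$. The second claim follows from concavity. □

Let $x$ and $y$ be independent points with densities $p_X$ and $p_Y$, both equal to $p$ for the TTP. Put $\mu=\mathbb E|xy|$. Let $\sigma_X^2$ and $\sigma_Y^2$ be the variances of the conditional expectations of $|xy|$ given $x$ and given $y$, respectively.

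**Theorem 2.** *In the random model, the following limits hold in distribution. For BTTP,*
$$\frac{TLB-\frac43\mu n^2}{n^{3/2}}\longrightarrow\mathcal N\Big(\beta\int\big(\sqrt{p_X}+\sqrt{p_Y}\big),\ \tfrac{16}9(\sigma_X^2+\sigma_Y^2)\Big).$$
*For the TTP,*
$$\frac{TLB-\frac23\mu n^2}{n^{3/2}}\longrightarrow\mathcal N\Big(\beta\int\sqrt p,\ \tfrac{16}9\sigma_X^2\Big).$$

*Proof.* Let $W$ be the sum of the distances over all unordered pairs of opponents. By Theorem 1 and Lemma 2,
$$TLB=\tfrac43W+\sum_tF(O_t,f_t)+o(n^{3/2}).$$

Each team $t$ is independent of $O_t$, and $|\nabla f_t|=1$ away from $t$. Also, $F(O_t,f_t)/\sqrt n$ is bounded. We condition on $t$ and apply Lemma 6 and dominated convergence. This shows that $n^{-3/2}\sum_tF(O_t,f_t)$ converges in $L^1$ to the stated mean.

For $W$ we use Hoeffding's (1948) decomposition $|xy|=\mu+h_1(x)+h_2(y)+h_3(x,y)$, where $h_1$ and $h_2$ are the centred conditional expectations. The terms $h_3$ of distinct pairs are uncorrelated, so their sum has variance $O(n^2)$.

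Up to an error that is $o(n^{3/2})$ in probability, $W$ therefore equals $\mu n^2+n\sum_xh_1(x)+n\sum_yh_2(y)$ for BTTP, and $\frac12\mu n^2+n\sum_th_1(t)$ for the TTP. The classical central limit theorem completes the proof. □

Lemma 7 also explains why the packing has to change during the season. If two teams $y,y'\in Y$ use the same packing $P$ of $X$, then
$$w_y(P)+w_{y'}(P)\ge2F\big(X,\tfrac12(f_y+f_{y'})\big).$$
For $y\ne y'$, the gradient of this averaged potential has norm less than one almost everywhere. Now pair off the teams of $Y$ by index, and apply Lemmas 6 and 7. With high probability, every packing $P$ of $X$ satisfies $\sum_yw_y(P)\ge\sum_yF(X,f_y)+\Omega(n^{3/2})$.

## 5. Uniformity and Trips

This section concerns BTTP with distinct venues. Following Hoshino and Kawarabayashi, a *trip* is a single journey between two venues. If team $t$ has $n/3+j_t$ road trips, then it takes $4n/3+j_t$ trips. The set $S_t$ is covered by between $|S_t|/2$ and $|S_t|$ road trips. So the total number of trips is
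$$T=\tfrac83n^2+\sum_tj_t,\qquad\text{where}\quad\tfrac16|S_t|\le j_t\le|S_t|.\tag{5}$$

In a uniform schedule, each host is the first, second and third stop of equally many three-game road trips. Adding a common function $g$ to all the potentials therefore leaves the total weight unchanged, as with the vertex penalties of Held and Karp (1970). We show that a suitable $g$ raises the lower bound.

**Lemma 8.** *In the random model, after possibly exchanging the names of the leagues, there are a constant $c_0>0$ and a function $g$, with $\mathrm{Lip}(g)\le1$ and $|g|\le1$ on the square, such that with high probability*
$$\sum_{y\in Y}F(X,f_y+g)\ge\sum_{y\in Y}F(X,f_y)+c_0n^{3/2}.$$

*Proof.* Let $\xi(z)$ be the first coordinate of $z$, minus the least first coordinate on the supports of the two distributions. Name the leagues so that this minimum is attained on the support of $X$. Then every strip $\{\xi<\varepsilon\}$ has positive mass under $p_X$.

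Fix $\theta>0$ such that $\xi(y)\ge3\theta$ with probability at least $\frac12$. For $0<\delta,\varepsilon<\theta$, put $g=\delta\min(\xi,\varepsilon)$. Beyond the strip, $\nabla g=0$. For a point $x$ inside it, let $u=(x-y)/|xy|$ and $r=|\nabla(f_y+g)(x)|$. Then $r^2=1+2\delta u_1+\delta^2$, and there are three cases:

(1) If $\xi(y)\ge3\theta$, then $u_1\le-\theta$ and $r\le1-\delta\theta/2$. By Lemma 7, $B(r)\ge\beta+(B(0)-\beta)\delta\theta/2$.

(2) If $\varepsilon\le\xi(y)<3\theta$, then $u_1\le0$ and $r\le1+\delta^2$. So $B(r)\ge\beta-O(\delta^2)$.

(3) If $\xi(y)<\varepsilon$, then $r\le1+\delta$. So $B(r)\ge\beta-O(\delta)$.

Averaging over $y$, we obtain
$$\mathbb E_yB(r)-\beta\ge\delta\Big(\tfrac14(B(0)-\beta)\theta-O(\delta)-O\big(\Pr[\xi(y)<\varepsilon]\big)\Big).$$
For small $\delta$ and $\varepsilon$, the right side is a positive constant. Hence
$$\mathbb E_y\int B(|\nabla(f_y+g)|)\sqrt{p_X}>\beta\int\sqrt{p_X}.$$
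As in Theorem 2, these two quantities are the $L^1$ limits of the two sums in the statement, divided by $n^{3/2}$. □

**Theorem 3.** *In the random model for BTTP, there is a constant $c>0$ such that the following hold with high probability.*

(i) *$cn^{3/2}\le TLB^*-TLB\le O(n^{3/2})$. In particular, no optimal schedule is uniform.*

(ii) *Every schedule with at most $\frac83n^2+cn$ trips has total distance at least $TLB+cn^{3/2}$.*

*Proof.* By Lemma 2 and Theorem 1, the distance of any schedule exceeds $TLB$ by at least
$$\sum_{y\in Y}\big(e_y-F(X,f_y)\big)-o(n^{3/2}).$$
By Lemma 8, both lower bounds will follow once we show, for the schedules in question and for large $n$, that
$$\sum_{y\in Y}e_y\ge\sum_{y\in Y}F(X,f_y+g)-\tfrac12c_0n^{3/2}.\tag{6}$$

(i) In a uniform schedule, all teams of $Y$ take their road trips in the same slots, and every team of $X$ hosts a game in each of those slots. Each block of three-game road trips thus contributes $\frac13(1-2+1)\sum_xg(x)=0$ to
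$$\sum_y\big(w_{f_y+g}(P_y)-w_y(P_y)\big).$$
So this sum vanishes. Now (2) and Lemma 2, applied with $f=f_y+g$, give (6) with an error of only $O(n)$.

For the upper bound, use the bipartite construction of Lemma 5 with $K=1$ and $3\le\rho\le8$. Reduce $k+l$ modulo 3 in (3), and reorder no period. For each $e$, the times $s$ of the postponed pairs now cover every time congruent to 0, 1 or 2 modulo 6 exactly once. So all of $X$, including its spare teams, follows the pattern AAAHHH until the final block, which begins with $X$ away.

This schedule is feasible and uniform. Apart from $O(n)$ games in total, the road trips visit the prescribed triples, each in some order. Reordering a triple at most doubles its length. Using the packings of Lemma 1(i), the total excess is therefore $O(n^{3/2})$. Every schedule has non-negative excess, so the upper bound follows.

(ii) Suppose that $\sum_tj_t\le cn$, where $c<\frac23$. Then $3\mid n$, since otherwise every $j_t$ is at least $\frac13$. So the $j_t$ are integers, and at most $cn$ of them are non-zero.

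Call a team *aligned* if its pattern is a repetition of AAAHHH or of HHHAAA. A team with $j_t=0$ that is away in slot 1 has at most $n/3$ home stands. All of these must have three games, so the team is aligned and ends at home. Symmetrically, a team with $j_t=0$ that is away in slot $2n$ is aligned and starts at home. Exactly $n$ teams are away in each of these two slots. Hence at most $2cn$ teams are not aligned.

Put $\chi(s)=-2$ if $s\equiv2\pmod3$, and $\chi(s)=1$ otherwise. Let $s(y,x)$ be the slot in which $y$ visits $x$, and define
$$D_y=\tfrac13\sum_{x\in X}\chi(s(y,x))\,g(x).$$
The function $\chi$ sums to zero over any three consecutive slots, and over the whole season. Its sum over the home slots of $x$ is therefore $O(|S_x|)$. By (5), $\sum_yD_y=O(n)$.

If $y$ is aligned, then $e_y+D_y=w_{f_y+g}(P_y)\ge F(X,f_y+g)$.

For any other $y$, a three-game road trip $\tau$ contributes at least $-\frac23\ell(\tau)\ge-w_y(\tau)$ to $D_y$, whatever its starting slot. So
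$$e_y+D_y\ge-O(|S_y|)\ge F(X,f_y+g)-O(\sqrt n+|S_y|).$$

Summing over $y$ gives (6) with an error of $O(cn^{3/2}+n)$, which suffices when $c$ is small. □

Thus an optimal schedule takes extra trips. We now show that it cannot take many.

**Theorem 4.** *Place the teams of BTTP at distinct points of the unit square, with $n$ sufficiently large. For $r>0$, let $N(r)$ be the number of pairs $(x,y)\in X\times Y$ with $|xy|<r$. Then every optimal schedule has*
$$T\le\tfrac83n^2+2N(r)+O\big(r^{-1}n^{4/3}\log n\big).$$
*In the random model, with high probability every optimal schedule has*
$$\tfrac83n^2+cn<T\le\tfrac83n^2+O(n^{14/9}\log n).$$

*Proof.* By Lemma 2 and Theorem 1, an optimal schedule satisfies
$$\sum_t\Delta_t\le6(TLB-ILB)+O(n)=O(n^{4/3}\log n).$$
At most $\Delta_t/r$ members of $S_t$ are at distance $r$ or more from $t$. So the first claim follows from (5).

In the random model, $\mathbb EN(r)=O(n^2r^2)$. Take $r=n^{-2/9}$. By Markov's inequality, $N(r)\le n^{14/9}\log n$ with high probability. The lower bound is Theorem 3(ii). □

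Problem 5 of Hoshino and Kawarabayashi asks for the largest number of trips that an optimal schedule can need. Suppose that the leagues are planar, and that every inter-league distance is at least a fixed fraction of the diameter. For such instances, Theorem 4 gives the answer $\frac83n^2+O(n^{4/3}\log n)$.

The geometry is essential here. Let $n$ be even, and divide each league into pairs of partners. Put partners at distance 1, teams of different leagues at distance 1, and all other pairs at distance 2. A road trip of $m$ games then costs $2m$, minus its number of journeys between partners. So a team attains $ILB_t$ exactly when each of its road trips visits one pair of partners and nobody else.

All teams can do this at once. For $k,l\in\{0,1\}$ and $i,j\in\mathbb Z_{n/2}$, let $x_i^k$ visit $y_j^l$ at time $4(j-i)+((k+l)\bmod2)$, and host it two slots later. Every optimal schedule for this metric therefore has $3n^2$ trips.

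## 6. Conclusion

We have shown that for teams in a square, fitting the individual routes into one timetable costs $o(n^{3/2})$. For random leagues, this determines the optimal distance to second order, and for BTTP it determines the number of trips to first order. Uniform schedules attain the first term of the optimal distance, but not the second.

These results are asymptotic, and they do not improve the known bounds for the 30-team NBA. We have not determined the exact distribution of the number of trips, and we do not claim that our exponents are best possible.

**Problem 1.** *Determine the order of $TLB-ILB$ in the unit square, both in the worst case and for random points.*

**Problem 2.** *In the random model, is $T-\frac83n^2=O(n)$ with high probability for optimal BTTP schedules?*

Theorem 4 says little when many teams of both leagues lie in a tiny cluster. This motivates our last question.

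**Problem 3.** *Does every optimal BTTP schedule in the plane have $(\frac83+o(1))n^2$ trips, wherever the $2n$ distinct venues are located?*

## Appendix A.

We begin with Lemma 1.

*Proof.* For (i) we use the strip method (Few, 1955). The case $AA'=0$ is trivial. Otherwise, cut the rectangle into $k$ equal strips parallel to the side $A$, and visit the points strip by strip, in alternating directions. The path has length $O(kA+mA'/k+A')$. Take $k=\lceil\sqrt{mA'/A}\rceil$, and cut the path into consecutive triples.

For (ii), repack the $3m$ points by (i). This cannot lower the weight, and by (1) weight and length agree up to constant factors.

For (iii), keep all surviving triples of the given optimal packings, and pack the $O(m)$ remaining points by (i). The last claim follows from (1), since optimal packings have length $O(L\sqrt{|Z|})$. □

We now prove Lemma 2.

*Proof.* For $r=2,1,\frac12,\dots$, consider the class of points $z\in S_t$ with $r/2<|tz|\le r$. If it has $m$ points, then Lemma 1(i) gives it a packing of length at most
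$$Cr\sqrt m\le\tfrac1{20}rm+5C^2r,$$
for an absolute constant $C$. Points located at $t$ form one more class, which is packed at no cost.

At most two points of each class remain. Their distances from $t$ sum to $O(1)$, so any packing of them has length $O(1)$. Thus $S_t$ has a packing of length at most $\Delta_t/10+O(1)$, and so of weight at most $\Delta_t/6+O(1)$. Adding $P_t$ proves the first claim.

The second claim follows from (2), and it gives the lower bound on $ILB_t$. For the upper bound, follow an optimal packing, and visit its uncovered points on one more road trip. □

We now prove Lemma 3.

*Proof.* Call a triple of $P$ *cut* if it is not contained in one part. Suppose a cut triple has a point in $Z_i$. Its two-edge path then meets the boundary of the rectangle of $Z_i$, because another of its points lies outside the interior of that rectangle.

We first bound the total length $\Lambda$ of the cut triples. Those of length at most $\kappa/n$ contribute at most $\kappa$. If $m$ triples have length more than $1/\kappa$, then Lemma 1(ii) gives $m/\kappa=O(\sqrt m)$. So these contribute $O(\sqrt m)=O(\kappa)$.

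Now fix $\delta\le1/\kappa$, and a side of length $A$ of one of the rectangles. Suppose that the paths of $m$ triples with length in $(\delta,2\delta]$ meet this side. These triples lie in a rectangle with sides $A+4\delta$ and $4\delta$. By Lemma 1(ii),
$$m\delta=O\big(\sqrt{(A+\delta)\,m\delta}+A+\delta\big),$$
and hence $m\delta=O(A+\delta)$. The sum over all sides is $O(\kappa+\kappa^2\delta)=O(\kappa)$. Summing over the dyadic scales between $\kappa/n$ and $1/\kappa$ gives $\Lambda=O(\kappa\log(2+n/\kappa^2))$.

Keep the uncut triples. In each part, visit the remaining points by walking around its rectangle and making a detour to each of them. A point of a cut triple $\tau$ is within $\ell(\tau)$ of the boundary, and $P$ leaves at most two points uncovered. So these walks have total length $O(\kappa+\Lambda)$. Cutting them into consecutive triples gives the required packings.

The formula for $F(Z,f)$ follows from (1) in one direction, and from Lemma 1(iii) in the other. □

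We now prove Lemma 4.

*Proof.* For $\tau=(a,b,c)\in P$, put $r(\tau)=\max\{d,\ell(\tau),|yb|\}$. We claim that
$$|w_y(\tau)-w_{y'}(\tau)|=O\big(d\,\ell(\tau)/r(\tau)\big).$$
By the symmetry between $a$ and $c$, it suffices to bound
$$E=\big||ya|-|yb|-|y'a|+|y'b|\big|.$$

The triangle inequality gives $E\le2\min\{d,\ell(\tau)\}$. This proves the claim when $|yb|\le4\max\{d,\ell(\tau)\}$. Otherwise, the segments $yy'$ and $ab$ are at distance at least $r(\tau)/2$. The Hessian of the Euclidean norm at a vector $v$ has operator norm $1/|v|$. Integrating it over the two segments gives $E\le2d\,\ell(\tau)/r(\tau)$.

The triples with $r\le r(\tau)<2r$ lie in a square of side $8r$ centred at $y$. By Lemma 1(ii) their total length is $O(r\sqrt n)$, so they contribute $O(d\sqrt n)$. There are $O(\log n)$ dyadic values of $r$, and thus
$$w_{y'}(P)\le F(Z,f_y)+O(d\sqrt n\log n).$$
Exchanging $y$ and $y'$ gives $F(Z,f_y)\le F(Z,f_{y'})+O(d\sqrt n\log n)$, which completes the proof. □

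Finally, we prove Lemma 6.

*Proof.* We first treat linear potentials $u$ with $|u|\le2$, for which weights are translation-invariant and homogeneous. Let $\Pi$ be a Poisson process of unit intensity, and put
$$\varphi_L(u)=L^{-2}\,\mathbb EF(\Pi\cap[0,L]^2,u).$$
This is bounded for $L\ge1$.

Let $Q$ be a square of side $L'$, with any orientation. Fill it with disjoint axis-parallel squares of side $L$, leaving an area of $O(LL')$ uncovered. By Lemma 1(iii), $F(\Pi\cap Q,u)$ is at most the sum of the values on the small squares, plus $O(L'^2/L)$, plus a non-negative term of expectation $O(L'\sqrt{LL'})$. The values on the small squares are independent and identically distributed. By the law of large numbers, for an absolute constant $C$ and fixed $L$,
$$\mathbb E\big(L'^{-2}F(\Pi\cap Q,u)-\varphi_L(u)-C/L\big)_+\to0\qquad\text{as }L'\to\infty.\tag{7}$$

Since $\Pi$ is invariant under rotations, (7) gives $\limsup_L\varphi_L(u')\le\liminf_L\varphi_L(u)$ whenever $|u'|=|u|$. So $\varphi_L(u)$ has a limit $B(|u|)$. Convergence of the means, together with (7), shows that $L^{-2}F(\Pi\cap[0,L]^2,u)\to B(|u|)$ in $L^1$.

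As a minimum of affine functions, $F$ is concave in $u$. Hence $r\mapsto B(|r|)$ is concave and even on $[-2,2]$, and so $B$ is non-increasing. It is Lipschitz by Lemma 1(iii).

Now take general $f$ and $p$. Divide the unit square into $\kappa^2$ equal squares $Q_i$. Let $\bar p$ be the density that equals, on each $Q_i$, the average $p_i$ of $p$ on that square. Let $u_i$ be the gradient of $f$ at the centre of $Q_i$, or zero if it does not exist. Let $\eta_i$ be the Lipschitz constant of $f-\langle u_i,\cdot\rangle$ on $Q_i$.

Couple $Z$ with a Poisson process $Z'$ of intensity $n\bar p$, so that their symmetric difference has expected size at most $n\|p-\bar p\|_1+\sqrt n$. Lemmas 1(iii) and 3 give
$$\mathbb E\Big|F(Z,f)-\sum_iF(Z'\cap Q_i,u_i)\Big|=O\Big(\sqrt{n\|p-\bar p\|_1}+n^{1/4}+\kappa\log n+\frac{\sqrt n}{\kappa^2}\sum_i\eta_i\sqrt{p_i}\Big).$$

By scaling, $F(Z'\cap Q_i,u_i)/\sqrt n\to\kappa^{-2}B(|u_i|)\sqrt{p_i}$ in $L^1$. We let $n\to\infty$, and then $\kappa\to\infty$. In the second limit $\bar p\to p$ in $L^1$, while the bounded step functions with values $\eta_i$ and $u_i$ converge almost everywhere to $0$ and $\nabla f$. The lemma follows. □

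## References

Beardwood, J., Halton, J. H., & Hammersley, J. M. (1959). The shortest path through many points. *Proceedings of the Cambridge Philosophical Society, 55*, 299–327.

Cruse, A. B. (1974). On embedding incomplete symmetric Latin squares. *Journal of Combinatorial Theory, Series A, 16*, 18–22.

Easton, K., Nemhauser, G., & Trick, M. (2001). The traveling tournament problem: Description and benchmarks. In *Proceedings of CP 2001*, 580–584.

Few, L. (1955). The shortest path and the shortest road through $n$ points. *Mathematika, 2*, 141–144.

Haimovich, M., & Rinnooy Kan, A. H. G. (1985). Bounds and heuristics for capacitated routing problems. *Mathematics of Operations Research, 10*, 527–542.

Held, M., & Karp, R. M. (1970). The traveling-salesman problem and minimum spanning trees. *Operations Research, 18*, 1138–1162.

Hoeffding, W. (1948). A class of statistics with asymptotically normal distribution. *Annals of Mathematical Statistics, 19*, 293–325.

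Hoshino, R., & Kawarabayashi, K. (2011). Scheduling bipartite tournaments to minimize total travel distance. *Journal of Artificial Intelligence Research, 42*, 91–124. arXiv:1401.3909.

Hoshino, R., & Kawarabayashi, K. (2013). An approximation algorithm for the bipartite traveling tournament problem. *Mathematics of Operations Research, 38*, 720–728.

Karp, R. M. (1977). Probabilistic analysis of partitioning algorithms for the traveling-salesman problem in the plane. *Mathematics of Operations Research, 2*, 209–224.

Mendelsohn, E., & Rosa, A. (1985). One-factorizations of the complete graph: A survey. *Journal of Graph Theory, 9*, 43–65.

Rhee, W. T. (1994). Probabilistic analysis of a capacitated vehicle routing problem II. *Annals of Applied Probability, 4*, 741–764.

Thielen, C., & Westphal, S. (2012). Approximation algorithms for TTP(2). *Mathematical Methods of Operations Research, 76*, 1–20.

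Van Bulck, D., Yang, F., Goossens, D., & Trick, M. (2026). The traveling tournament problem: An overview. arXiv:2609.03612.

Zhao, J., & Xiao, M. (2023). The APX-hardness of the traveling tournament problem. arXiv:2308.14124.

Zhao, J., & Xiao, M. (2025). An improved algorithm for a bipartite traveling tournament in interleague sports scheduling. arXiv:2505.06828.

Zhao, J., Xiao, M., & Xu, C. (2024). The traveling tournament problem: Improved algorithms based on cycle packing. arXiv:2404.10955.
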